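\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\delud}{d_{\mathrm{eluder}}}
\newcommand{\hi}{\overline{\mu}}
\newcommand{\lo}{\underline{\mu}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Star Number Bounds for Contextual Bandits with Knapsacks\\ and Function Approximation}
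\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several algorithms solve contextual bandits with knapsacks when the mean rewards lie in a general class $\F$ and the mean costs lie in a general class $\G$. Their regret scales as $(1+\OPT/B)\sqrt{T}$, so they guarantee nothing once the budget $B$ falls below $\sqrt{T}$. For some classes this barrier cannot be broken. We determine for which classes it can. We define a one-sided star number $\s(\gamma)$ of the pair $(\F,\G)$ at relative scale $\gamma$, and give an algorithm with regret
\[
\widetilde{\mathcal{O}}\Big(\Big(1+\frac{\OPT}{B}\Big)\Big(\sqrt{B}+\max_{\gamma}\min\Big\{\gamma B,\frac{\s(\gamma)}{\gamma}\Big\}\Big)\Big).
\]
The hidden factors are polynomial in the number of resources and in the logarithms of $T$, $|\F|$ and $|\G|$. When contexts may carry known values and prices, we prove a matching lower bound at long horizons for \emph{every} pair of classes containing the constant function $1$. In particular, classes of eluder dimension $d$ admit regret $\widetilde{\mathcal{O}}((1+\OPT/B)\sqrt{dB})$, and some classes whose eluder dimension is polynomial in $T$ can be learned with a budget polylogarithmic in $T$.
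\end{abstract}

\section{Introduction}

Learning systems often pay for the decisions they learn from. An advertiser spends money on each click, a seller gives up inventory with each sale, and a clinic uses a dose for each patient it treats. In these applications opportunities are typically far more plentiful than resources. A campaign may be offered billions of impressions while being able to afford a few thousand clicks. The quantity that limits learning is then the budget $B$, and a useful guarantee should depend only mildly on the number of rounds $T$.

The bandits with knapsacks model~\cite{bks} describes this situation in the absence of contexts. Each of $K$ arms yields a random reward and consumes random amounts of several resources. The optimal regret is of order $\sqrt{K\cdot\OPT}+\OPT\sqrt{K/B}$, where $\OPT$ is the best achievable total reward, and the horizon appears only inside logarithms. We call bounds of this kind \emph{horizon-free}. They also hold for online packing, where requests differ from one another but their rewards and costs are revealed in advance~\cite{awy,djsw}.

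The picture changes when rewards and costs depend on a context in an unknown way. For a policy class $\Pi$, the algorithms of~\cite{bls,adl} have regret $\widetilde{\mathcal{O}}((1+\OPT/B)\sqrt{KT\log|\Pi|})$. This exceeds $\OPT$ whenever $B\le\sqrt{T}$. Moreover, by hiding one rewarding context-action pair among many, \cite{bls} shows that regret $\Omega(\OPT)$ is unavoidable in the worst case when $B\le\sqrt{KT}/2$.

Later work assumes that the mean rewards and costs belong to known function classes, and has steadily reduced the budget that the guarantees require. Linear classes are treated in~\cite{ad} and general classes in~\cite{ssf,han}, for budgets of order $T^{3/4}$ or larger. The algorithms of~\cite{chzhen,guo} reach budgets of order $\sqrt{T}$. A recent reduction~\cite{sarkar} allows adversarial contexts, again with bounds that grow as $\sqrt{T}$. To our knowledge, no result for general function classes goes below $\sqrt{T}$, and it is not known which property of a class is responsible for the barrier of~\cite{bls}.

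Two existing complexity measures are natural candidates. The eluder dimension~\cite{rvr} controls optimistic algorithms. The star number characterizes active classification~\cite{hy}, and its real-valued version~\cite{frsx} gives upper bounds for bandits without budgets~\cite{frsx,fkqr}. Neither is quite the right measure here. Under a budget an error matters in proportion to the size of the quantity being estimated, and it misleads the learner only when it makes an action look better than it is.

\paragraph{Contributions.} We show that a one-sided star number measured at relative scale characterizes horizon-free regret, up to factors of $\log T$, the log-cardinality of the classes and the number of resources. Theorem~\ref{thm:upper} gives the upper bound. The same algorithm also attains the classical $\sqrt{KT}$ rate, with no condition on the budget. Theorem~\ref{thm:lower} gives the lower bound. It holds separately for each pair of classes, rather than for one hard class of each dimension. The lower bound uses known per-request values and prices, while the upper bound holds with or without them. Our results are statistical: the algorithm enumerates the classes.

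The algorithm combines posterior sampling with a search for the optimal value. Its analysis builds on decoupling arguments~\cite{zhang,fkqr} and on the use of the logarithmic loss to control relative errors~\cite{fk}. We also charge each dyadic error scale to a separate estimation inequality, a device from variance-aware bandits~\cite{zhao,pacchiano}. Those works sort \emph{rounds} by their uncertainty. We sort \emph{hypotheses} by the size and extent of their errors, which leads to the term $\s(\gamma)/\gamma$ that the lower bound matches.

\section{Problem Definition}\label{sec:problem}

There are $T$ rounds and $m\ge1$ resources, each with budget $B\in[1,T]$. The learner has a finite set $\A$ of $K$ actions and an additional null action $\perp$. In round $t$ it observes a \emph{request} $\xi_t=(x_t,\alpha_t)$, drawn independently from an unknown distribution $\D$. Here $x_t\in\X$ is a context and $\alpha_t\in[0,1]^{\A\times\{0,\dots,m\}}$ is a table of multipliers.

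The learner chooses $a_t\in\A\cup\{\perp\}$ and observes $y_t\in[0,1]^{m+1}$, drawn from an unknown distribution that depends only on $(\xi_t,a_t)$. The reward is $y_{t,0}$, and $y_{t,j}$ is the consumption of resource $j\ge1$. The null action gives $y_t=0$. The learner must ensure that $\sum_t y_{t,j}\le B$ for all $j\geq 1$ with probability one.

\begin{assumption}[Realizability]\label{ass:real}
The learner knows finite classes $\F,\G$ of functions $\X\times\A\to[0,1]$. For a hypothesis $h=(h_0,\dots,h_m)$ in $\HH=\F\times\G^m$, let
\[
\mu^h_j((x,\alpha),a)=\alpha_{a,j}\,h_j(x,a),\qquad \mu^h_j((x,\alpha),\perp)=0 .
\]
There is $h_\star\in\HH$ such that $\EE[y_{t,j}\mid\xi_t,a_t]=\mu^\star_j(\xi_t,a_t)$ for all $j$, where $\mu^\star=\mu^{h_\star}$.
\end{assumption}

Setting $\alpha\equiv1$ gives the usual realizable model~\cite{han,ssf}. In general, a multiplier is a known value per conversion or price per click that scales an unknown probability, as in~\cite{listoltz}. Zero multipliers make an action unavailable.

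A policy $\pi$ maps requests to distributions over $\A\cup\{\perp\}$. We write $\pi[\phi]=\EE_{\xi\sim\D,\,a\sim\pi(\xi)}\,\phi(\xi,a)$ and define
\[
V_h(b)=\sup\big\{\pi[\mu^h_0]\;:\;\pi[\mu^h_j]\le b\text{ for }j=1,\dots,m\big\}.
\]
The benchmark is the standard fluid value $\OPT=T\cdot V_{h_\star}(B/T)$, and
\[
\regret(T)=\OPT-\sum_{t=1}^T y_{t,0}.
\]

We now define the complexity measure. Let $\Delta(u,v)=(\sqrt u-\sqrt v)^2$. Throughout, a \emph{scale} is a number $\gamma\in\{1/2,1/4,1/8,\dots\}$.

\begin{definition}[Star]\label{def:star}
Let $\gamma$ be a scale and $\kappa\in(0,1]$. Consider points $z_1,\dots,z_n\in\X\times\A$ and functions $f_0,\dots,f_n$ from a class, and put $w_i=\max\{f_0(z_i),f_i(z_i)\}$. They form a $(\gamma,\kappa)$-star of size $n$ if for every $i\ge1$,
\[
w_i\ge\kappa,\qquad
\gamma<\frac{|f_i(z_i)-f_0(z_i)|}{w_i}\le2\gamma,\qquad
\sum_{k\ne i}\frac{\Delta(f_i(z_k),f_0(z_k))}{w_k}\le\frac{\gamma^2}{100}.
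\]
The star is \emph{upward} if $f_i(z_i)>f_0(z_i)$ for all $i\geq 1$, and \emph{downward} if $f_i(z_i)<f_0(z_i)$ for all $i\geq1$.
\end{definition}

Thus $f_i$ differs from the center $f_0$ by a fraction of about $\gamma$ at its own point, and nearly agrees with $f_0$ at the other points. Deleting indices from a star leaves a star. Since $\Delta(f_i(z_i),f_0(z_i))>\gamma^2w_i/4$, the last condition forces the points to be distinct, and likewise the functions.

\begin{definition}[Star number]
Let $\s(\gamma,\kappa)$ be the largest size of an upward $(\gamma,\kappa)$-star of $\F$ or a downward $(\gamma,\kappa)$-star of $\G$, and zero if there is none. Let
\[
\Psi(B,\kappa)=\max\Big\{\sqrt B,\ \max_\gamma\min\Big\{\gamma B,\frac{\s(\gamma,\kappa)}{\gamma}\Big\}\Big\}.
\]
\end{definition}

For comparison, the eluder dimension $\delud(\F,\epsilon)$ is the length of the longest sequence $z_1,z_2,\dots$ with the following property for some $\epsilon'\ge\epsilon$. For every $i$ there are $f,f'\in\F$ with $\sum_{k<i}(f(z_k)-f'(z_k))^2\le\epsilon'^2$ and $|f(z_i)-f'(z_i)|>\epsilon'$.

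\begin{proposition}\label{prop:compare}
Let $n$ be the size of an upward or downward $(\gamma,\kappa)$-star of a class $\F$.
\begin{enumerate}
\item If $\F$ spans a vector space of dimension $d$, then $n\le2d$.
\item In general, $n\le(1+\log_2(1/\kappa))\cdot\delud(\F,\gamma\kappa)$.
\item If $\F$ is $\{0,1\}$-valued and $n\ge1$, then $\gamma=1/2$ and $f_i(z_k)=f_0(z_k)$ for all $k\ne i$. For the $N+1$ threshold functions $z\mapsto\mathbf 1(z\ge\theta)$ on $\{1,\dots,N\}$ we have $n\le1$, although $\delud(\F,1/2)\ge N$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:star}. Our main result can be summarized as follows.

\begin{theorem}[Simplified]
There is an algorithm that, with probability at least $1-\delta$, satisfies
\[
\regret(T)\le\widetilde{\mathcal O}\Big(\Big(1+\frac{\OPT}{B}\Big)\,\Psi(B,1/T)\,\log(|\HH|/\delta)\Big),
\]
where $\widetilde{\mathcal O}$ hides factors polynomial in $m$ and $\log T$. Conversely, suppose that $\F$ and $\G$ contain the constant function $1$ and that $T\ge8B^2/\kappa$. Then every algorithm has expected regret $\Omega((1+\OPT/B)\,\Psi(B,\kappa))$ on some instance.
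\end{theorem}

The floor $\kappa$ plays a minor role. At any horizon of at least $8B^2T$ the lower bound holds with $\kappa=1/T$. Also, $\Psi(B,\kappa)$ is constant for all small $\kappa$, because only scales $\gamma>1/\sqrt B$ matter and $\s(\gamma,\kappa)$ is a bounded integer that is monotone in $\kappa$.

The theorem can also be read as a statement about budgets. We have $\Psi(B,\kappa)\le\epsilon B$ exactly when
\[
B\ge\frac1{\epsilon^2}\qquad\text{and}\qquad B\ge\frac{\s(\gamma,\kappa)}{\gamma\,\epsilon}\quad\text{for all scales }\gamma>\epsilon .
\]

\section{Posterior Sampling with Rejection}\label{sec:sampling}

We fix $\delta\in(0,1)$ and use the notation
\[
\ell=\lceil\log_2(2T)\rceil,\qquad
\Lambda=\log(|\HH|/\delta)+10(m+1)\log(4(m+1)T),\qquad
\delta_0=|\HH|e^{-\Lambda}.
\]
A number $R\ge\sqrt{\Lambda B}$ is \emph{admissible} if at least one of the following holds:
\begin{align}
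R&\ge\min\{\gamma B,\ (m+1)\Lambda\,\s(\gamma,1/T)/\gamma\}\quad\text{for every scale }\gamma,\label{eq:adm-star}\\
R&\ge\sqrt{(m+1)\Lambda KT}.\label{eq:adm-K}
\end{align}
The smallest admissible $R$ depends only on quantities known to the learner.

Our basic subroutine is Algorithm~\ref{alg:sample}. It receives a set $S$ of candidate hypotheses, each with a policy that it recommends. The set need not contain $h_\star$. The subroutine follows randomly chosen candidates until its time runs out or the data discredit all of them. We ignore the budget in this section.

\begin{algorithm}[H]
\caption{Posterior Sampling with Rejection}\label{alg:sample}
\begin{algorithmic}[1]
\STATE \textbf{Input:} candidates $S\subseteq\HH$, policies $(\pi_h)_{h\in S}$, length $n$.
\STATE Set $W_1(h)=1$ for all $h\in\HH$. Write $W_t(S')=\sum_{h\in S'}W_t(h)$.
\FOR{$t=1,\dots,n$}
\STATE If $W_t(S)<e^{-\Lambda}\max_{h\in\HH}W_t(h)$, return \textsc{Reject}.
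\STATE Draw $h_t\in S$ from $q_t(h)=W_t(h)/W_t(S)$. Observe $\xi_t$, play $a_t\sim\pi_{h_t}(\xi_t)$ and observe $y_t$.
\STATE Draw $J_t$ uniformly from $\{0,\dots,m\}$ and $Y_t\sim\mathrm{Bernoulli}(y_{t,J_t})$.
\STATE For every $h\in\HH$, with $\theta=\mu^h_{J_t}(\xi_t,a_t)$, set $W_{t+1}(h)=W_t(h)\sqrt{\theta Y_t+(1-\theta)(1-Y_t)}$.
\ENDFOR
\STATE Return \textsc{Pass}.
\end{algorithmic}
\end{algorithm}

All statements in this section are conditional on the history before the call. Sums over $t$ range over the rounds that the call plays, of which there are at most $T$. Given the past, round $t$ follows the policy $\bar\pi_t=\sum_{h\in S}q_t(h)\pi_h$.

The first lemma limits the evidence that can accumulate against any fixed group of candidates while that group is still being sampled.

\begin{lemma}\label{lem:info}
If $h_\star\in S$, the call returns \textsc{Reject} with probability at most $\delta_0$. Next, for arbitrary $S$, fix $S'\subseteq S$ and $j\in\{0,\dots,m\}$. Let $P_t=q_t(S')$ and
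\[
I_t=\sum_{h\in S'}\frac{q_t(h)}{P_t}\,\bar\pi_t\big[\Delta(\mu^h_j,\mu^\star_j)\big],
\]
with $I_t=0$ if $P_t=0$. With probability at least $1-\delta_0$,
\[
\sum_{t:\,P_t\ge1/T}I_t\le7(m+1)\Lambda .
\]
\end{lemma}

The proof is in Appendix~\ref{app:sampling}. The errors that we need to control are overestimated rewards and underestimated costs. To treat them together, let
\[
(\hi^h_0,\lo^h_0)=(\mu^h_0,\mu^\star_0),\qquad(\hi^h_j,\lo^h_j)=(\mu^\star_j,\mu^h_j)\quad\text{for }j\ge1 .
\]
The region where $h$ errs at scale $\gamma$, and the extent to which its policy relies on that region, are
\[
\Z^h_{j,\gamma}=\big\{\hi^h_j\ge1/T,\ \ \gamma\hi^h_j<\hi^h_j-\lo^h_j\le2\gamma\hi^h_j\big\},\qquad
Q_{j,\gamma}(h)=\pi_h\big[\hi^h_j\cdot\mathbf 1(\Z^h_{j,\gamma})\big].
\]
The next lemma shows that candidates with errors of the same scale expose one another, unless the class contains a large star.

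\begin{lemma}\label{lem:decouple}
Let $Q>0$, and let $\omega$ be a distribution over candidates $h$ with $Q_{j,\gamma}(h)\ge Q$. Then
\[
\gamma^2Q\le400\,\s(\gamma,1/T)\cdot\EE_{h,h'\sim\omega}\,\pi_{h'}\big[\Delta(\mu^h_j,\mu^\star_j)\big],
\]
where $h$ and $h'$ are independent.
\end{lemma}

The proof is in Appendix~\ref{app:star}. Together, the two lemmas bound the total error of a call independently of its length.

\begin{theorem}\label{thm:call}
Let $R$ be admissible, $\epsilon=R/B$ and $\Gamma=12000\,\ell^2R$. With probability at least $1-(m+1)\ell^2\delta_0$, for every $j\in\{0,\dots,m\}$,
\begin{equation}\label{eq:call}
\sum_t\EE_{h\sim q_t}\,\pi_h\Big[\big((1-2\epsilon)\hi^h_j-\lo^h_j\big)_+\Big]\le\Gamma .
\end{equation}
\end{theorem}

\begin{proof}
Fix $j$, and suppose first that~\eqref{eq:adm-star} holds. Where the integrand is positive, the relative error exceeds $2\epsilon$. Such a point either has $\hi^h_j<1/T$ or lies in $\Z^h_{j,\gamma}$ for a scale $\gamma>\epsilon$. So the left side of~\eqref{eq:call} is at most
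\[
1+\sum_{\gamma>\epsilon}2\gamma\sum_t\EE_{h\sim q_t}Q_{j,\gamma}(h).
\]
There are at most $\ell$ such scales, since $\epsilon\ge1/T$. Each has $\gamma B>R$, so~\eqref{eq:adm-star} gives $(m+1)\Lambda\,\s(\gamma,1/T)/\gamma\le R$.

The terms with $Q_{j,\gamma}(h)\le2^{-\ell}$ contribute at most $\sum_\gamma 2\gamma\, T2^{-\ell}\le1$. For each $\gamma$, sort the other candidates into the groups
\[
S'=\{h\in S: Q<Q_{j,\gamma}(h)\le2Q\},\qquad Q\in\{2^{-1},\dots,2^{-\ell}\}.
\]
These groups are fixed before the call starts. Take one of them and, when $P_t>0$, let $\omega$ be $q_t$ conditioned on $S'$. For $\phi\ge0$ we have $\bar\pi_t[\phi]\ge P_t\,\EE_{h'\sim\omega}\pi_{h'}[\phi]$. Lemma~\ref{lem:decouple} therefore gives $\gamma^2QP_t\le400\,\s(\gamma,1/T)\,I_t$. On the event of Lemma~\ref{lem:info}, the group contributes at most
\[
4\gamma Q\sum_tP_t\le4\gamma Q+\frac{1600\,\s(\gamma,1/T)}{\gamma}\sum_{t:\,P_t\ge1/T}I_t\le2+11200R .
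\]
There are at most $\ell^2$ groups and $R\ge1$, so~\eqref{eq:call} follows.

Suppose instead that~\eqref{eq:adm-K} holds. Take $S'=S$ and write $e_h=|\mu^h_j-\mu^\star_j|$, so that $e_h^2\le4\Delta(\mu^h_j,\mu^\star_j)$. Two applications of the Cauchy--Schwarz inequality give
\[
\EE_{h\sim q_t}\pi_h[e_h]\le\EE_\xi\sum_{a\in\A}\sqrt{\bar\pi_t(a\mid\xi)\,\EE_{h\sim q_t}e_h(\xi,a)^2}\le2\sqrt{KI_t}.
\]
On the event of Lemma~\ref{lem:info}, the sum over $t$ is at most $2\sqrt{7(m+1)\Lambda KT}\le\Gamma$. In both cases, a union bound over $j$ and the groups completes the proof.
\end{proof}

\section{Contextual Bandits with Knapsacks and an Unknown Optimal Value}\label{sec:upper}

Theorem~\ref{thm:call} says that the sampled candidates deliver roughly what they promise. It remains to select candidates that promise enough, although $\D$ and $\OPT$ are unknown. Section~\ref{sec:plan} deals with $\D$, and Section~\ref{sec:search} with $\OPT$.

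Fix an admissible $R$, let $\epsilon$ and $\Gamma$ be as in Theorem~\ref{thm:call}, and set
\[
\eta=\frac{2\Gamma}{B},\qquad b=(1-1300\,\ell\eta)\frac BT,\qquad V_\star=V_{h_\star}(b),\qquad u_\star=V_\star+b .
\]
We assume that $1300\,\ell\eta\le1/2$. Otherwise the bound that we are going to prove exceeds $\OPT$, and the learner may always play $\perp$. These definitions imply
\begin{equation}\label{eq:params}
\frac{B}{2T}\le b\le u_\star\le2,\qquad\eta^2B\ge16\Lambda,\qquad\eta B\ge4,\qquad4\epsilon\le\eta,\qquad\Gamma\le\eta Tb .
\end{equation}

\subsection{Planning from Past Requests}\label{sec:plan}

Requests are observed for free, so each hypothesis can be used to plan on past requests. As in online packing~\cite{awy}, we use policies defined by prices. For $\lambda\in[0,1]^{m+1}$, let $\pi_{h,\lambda}$ choose an action in $\A\cup\{\perp\}$ that maximizes $\lambda_0\mu^h_0-\sum_{j\ge1}\lambda_j\mu^h_j$, with ties broken in a fixed order. Let $\Pi_h$ be the set of these policies for which all $\lambda_j$ are multiples of $1/(2(m+1)T)$.

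After $t$ requests, let $\widehat\pi[\phi]$ be the version of $\pi[\phi]$ in which $\D$ is replaced by their empirical distribution. Given a level $u>0$ and a resolution $\rho$, the procedure $\mathrm{Plan}(u,\rho)$ returns the set $S$ of all $h\in\HH$ for which some mixture $\pi$ of policies in $\Pi_h$ satisfies
\begin{equation}\label{eq:plan}
\widehat\pi[\mu^h_0]+b\ge(1-2\rho)u,\qquad\widehat\pi[\mu^h_j]\le(1+4\rho)b\quad\text{for all }j\ge1 .
\end{equation}
For each $h\in S$ it also returns one such mixture $\pi_h$.

\begin{lemma}\label{lem:plan}
With probability at least $1-\delta/3$, the following holds for all $u>0$, all $\rho\in(0,1/10]$ and all $t$ with $\eta T/(2\rho)\le t\le T$. If $u\le u_\star$, then $h_\star\in S$. Moreover, for any $u$, every $h\in S$ satisfies
\[
\pi_h[\mu^h_0]+b\ge(1-3\rho)u,\qquad\pi_h[\mu^h_j]\le(1+7\rho)b\quad\text{for all }j\ge1 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:upper}.

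\subsection{Searching for the Optimal Value}\label{sec:search}

Algorithm~\ref{alg:main} maintains an upper bound $U$ on $u_\star$ and tests a level slightly below it. A rejection lowers $U$, and a pass refines the resolution. Coarse stages may aim well below the optimum, but they are correspondingly short.

\begin{algorithm}[H]
\caption{Horizon-Free Posterior Sampling with Knapsacks}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} classes $\F,\G$, budget $B$, horizon $T$, confidence $\delta$, an admissible $R$.
\STATE \textbf{Safety rule:} once the total consumption of some resource exceeds $B-1$, play only $\perp$.
\STATE Play $\perp$ for $\lceil5\eta T\rceil$ rounds. Set $U=2$ and $\rho=1/10$.
\WHILE{fewer than $T$ rounds have been played}
\STATE Set $u=e^{-\rho}U$ and $n=\lceil\eta T/\rho\rceil$.
\STATE Compute $(S,(\pi_h)_{h\in S})=\mathrm{Plan}(u,\rho)$ from all requests seen so far.
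\STATE Run Algorithm~\ref{alg:sample} with $S$, $(\pi_h)_{h\in S}$ and $n$, interrupting it at the horizon.
\STATE If it returns \textsc{Reject}, set $U\leftarrow u$. If it returns \textsc{Pass}, set $\rho\leftarrow\rho/2$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We analyze the algorithm without the safety rule, and show that with high probability the rule would never be triggered. A \emph{stage} is one iteration of the loop. A stage with resolution $\rho$ is preceded by at least $\eta T/(2\rho)$ rounds, namely the initial null rounds or a passed stage of resolution $2\rho$. Hence Lemma~\ref{lem:plan} applies to it, and $\rho\ge\eta/2$.

Call a stage \emph{good} if~\eqref{eq:call} holds for all $j$ and the stage does not reject a set containing $h_\star$.

\begin{lemma}\label{lem:stage}
On the event of Lemma~\ref{lem:plan}, a good stage with parameters $(u,\rho,n)$ that plays $\tau\le n$ rounds satisfies
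\[
\sum_t\big(\bar\pi_t[\mu^\star_0]+b\big)\ge(1-4\rho)u\tau-\rho nb,\qquad
\sum_t\bar\pi_t[\mu^\star_j]\le b\tau+10\rho nb\quad\text{for all }j\ge1 .
\]
If it rejects, then $u>u_\star$. If it passes, then $u\le e^{17\rho}u_\star$.
\end{lemma}

The proof is in Appendix~\ref{app:upper}. We can now bound the regret.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, under Assumption~\ref{ass:real} and for every admissible $R$, Algorithm~\ref{alg:main} respects the budgets and satisfies
\[
\regret(T)\le C\,\ell^3\Big(1+\frac{\OPT}{B}\Big)R
\]
with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:info} and Theorem~\ref{thm:call}, the probability that one of the first $60\ell$ stages is not good is at most $120(m+1)\ell^3\delta_0\le\delta/3$. Assume that they are all good and that the event of Lemma~\ref{lem:plan} holds.

\emph{Number of stages.} By Lemma~\ref{lem:stage}, $U\ge u_\star$ throughout these stages. Since $u_\star\ge1/(2T)$, there are at most $10\log(4T)\le14\ell$ rejections at the first resolution. After a pass at resolution $\rho$ we have $U\le e^{18\rho}u_\star$, so there are at most $36$ rejections at resolution $\rho/2$. Each resolution has at most one stage that does not reject. The resolution is halved fewer than $\ell$ times, because $\rho\ge\eta/2\ge2/T$. This accounts for at most $52\ell$ stages. Hence the algorithm ends before stage $60\ell$, and all of its stages are good.

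\emph{Expected reward and consumption.} In every stage, $u\ge(1-\rho)u_\star$ and $\rho n\le2\eta T$. By Lemma~\ref{lem:stage}, a stage of $\tau$ rounds has
\[
\sum_t\bar\pi_t[\mu^\star_0]\ge(1-5\rho)u_\star\tau-b\tau-\rho nu_\star\ge V_\star\tau-12\eta Tu_\star .
\]
The initial null rounds lose at most $6\eta Tu_\star$. Mixing policies with $\perp$ shows that $TV_\star\ge(1-1300\ell\eta)\OPT$, and clearly $Tu_\star\le\OPT+B$. Summing over all stages gives
\begin{equation}\label{eq:totals}
\begin{aligned}
\sum_{t=1}^T\bar\pi_t[\mu^\star_0]&\ge\OPT-2100\,\ell\eta\,(\OPT+B),\\
\sum_{t=1}^T\bar\pi_t[\mu^\star_j]&\le bT+1200\,\ell\eta B=(1-100\,\ell\eta)B\qquad\text{for all }j\ge1 .
\end{aligned}
\end{equation}

\emph{Realized reward and consumption.} Apply Lemma~\ref{lem:chernoff} with parameter $\eta$ to each coordinate. This fails with probability at most $(m+1)e^{-\Lambda}\le\delta/3$. By~\eqref{eq:params} we have $\Lambda/\eta\le\eta B$, so each total consumption is at most
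\[
(1+\eta)(1-100\ell\eta)B+\eta B\le B-1 .
\]
The safety rule is therefore never triggered. The total reward is at least $\OPT-2101\,\ell\eta(\OPT+B)$. Substituting $\eta=24000\,\ell^2R/B$ proves the theorem.
\end{proof}

The choice $R=(m+1)\Lambda\,\Psi(B,1/T)$ is admissible and gives the simplified bound of Section~\ref{sec:problem}. Often a smaller choice is available. The next corollary follows from Proposition~\ref{prop:compare}, from condition~\eqref{eq:adm-K} and from $\min\{\gamma B,s/\gamma\}\le\sqrt{sB}$. Scales $\gamma\le1/T$ can be ignored because they have $\gamma B\le1$.

\begin{corollary}\label{cor:cases}
Theorem~\ref{thm:upper} holds with each of the following values of $R$.
\begin{enumerate}
\item $R=\sqrt{2(m+1)\Lambda dB}$, if $\F$ and $\G$ each span a space of dimension at most $d$, where $d\ge1$.
\item $R=\sqrt{(m+1)\Lambda\ell dB}$, if $\delud(\F,T^{-2})$ and $\delud(\G,T^{-2})$ are at most $d$, where $d\ge1$.
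\item $R=\sqrt{\Lambda B}+2(m+1)\Lambda\,\s(1/2,1)$, if $\F$ and $\G$ are $\{0,1\}$-valued.
\item $R=\sqrt{(m+1)\Lambda KT}$, for arbitrary $\F$ and $\G$.
\end{enumerate}
\end{corollary}

For example, thresholds on $T$ points have eluder dimension at least $T$. By the third item, a budget polylogarithmic in $T$ is nevertheless enough for regret $o(\OPT+B)$ when $m$ is fixed.

\paragraph{Infinite classes.} One can run the algorithm on finite subsets of $\F$ and $\G$ that are $\delta/T$-covers in the supremum norm. Passing to subsets does not increase the star numbers. Let $h$ be an element of the cover within $\delta/T$ of $h_\star$. Apart from the safety rule, the algorithm sees outcomes only through the bits $Y_t$. The conditional law of each bit moves by at most $\delta/T$ when $h_\star$ is replaced by $h$. Hence~\eqref{eq:totals} holds for $h$, with additional failure probability $\delta$. Returning from $h$ to $h_\star$ changes each sum by at most $1$ and the benchmark by at most $1+\OPT/B$. The last step of the proof absorbs both changes.

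\section{Lower Bounds for Every Function Class}\label{sec:lower}

In this section we turn an arbitrary star into a hard instance. Each request will offer at most one action with nonzero multipliers, and we say that the learner \emph{accepts} the request if it plays that action. Some freedom in the multipliers is necessary for a statement about every class, since otherwise a class could contain an action that is always free and optimal.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\F$ and $\G$ contain the constant function $1$, and let $m\ge1$, $B\ge1$, $\kappa\in(0,1]$ and $T\ge8B^2/\kappa$. For every learner, even one that knows $\D$, there is an instance satisfying Assumption~\ref{ass:real} with $\OPT\le3B$ and
\[
\EE[\regret(T)]\ge c\,\Psi(B,\kappa).
\]
\end{theorem}

We use a version of the averaging argument of~\cite{acfs}. It is stated in terms of $\Delta$ because the Kullback--Leibler divergences within a star can be infinite.

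\begin{lemma}\label{lem:hide}
Let $\PP_0,\dots,\PP_n$ be instances with a common distribution over finitely many request types, including types $1,\dots,n$. Suppose that they differ only in the mean of one Bernoulli outcome, observed upon acceptance. For type $k$ under $\PP_i$, let this mean be $\theta_{ik}\le1/2$, and assume that $\sum_{i=1}^n\Delta(\theta_{ik},\theta_{0k})\le\beta$ for every $k$.

Fix a learner and a stopping time by which at most $N$ requests have been accepted. Let $N_i$ count those of type $i$. If $n\ge100$ and $\beta N\le10^{-6}n$, then $\EE_iN_i\le N/16$ for some $i\in\{1,\dots,n\}$.
\end{lemma}

The proof is in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The term $\sqrt B$.} This is the familiar gap between the fluid and the realized optimum. With probability $B/T$, let a request offer reward $1$ for one unit of the first resource. Otherwise let all multipliers be zero. Then $\OPT=B$, and the reward is at most $\min\{X,B\}$ with $X\sim\mathrm{Binomial}(T,B/T)$. The variance $v$ of $X$ is at least $B/2\ge1/2$, and $\EE(X-B)^4\le3v^2+v\le5v^2$. By H\"older's inequality, the expected regret is at least
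\[
\tfrac12\,\EE|X-B|\ge\tfrac12\,v^{3/2}(5v^2)^{-1/2}\ge\sqrt B/7 .
\]

\emph{Preparing the star.} Fix a scale $\gamma$ and a star attaining $\s(\gamma,\kappa)$. Shorten it to size $s=\min\{\s(\gamma,\kappa),\lceil\gamma^2B\rceil\}\le B$, which does not change $\min\{\gamma B,s/\gamma\}$. This minimum is at most $\sqrt{sB}$, so the first part suffices if $s<3\cdot10^6$. Assume otherwise. Then $s\le2\gamma^2B$, and it remains to prove a lower bound of order $s/\gamma$.

Put $\varphi_{ik}=f_i(z_k)/w_k$. By Definition~\ref{def:star}, $\sum_{k\ne i}\Delta(\varphi_{ik},\varphi_{0k})\le\gamma^2/100$ for every $i$. So at least half of the indices $k$ satisfy $\sum_{i\ne k}\Delta(\varphi_{ik},\varphi_{0k})\le\gamma^2/50$. Keep only these and relabel them $1,\dots,n+1$, where $n\ge s/3$. Since $\Delta(\varphi_{kk},\varphi_{0k})\le4\gamma^2$, every remaining $k$ has
\[
\sum_{i=1}^{n}\Delta(\varphi_{ik},\varphi_{0k})\le5\gamma^2 .
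\]
Set
\[
p=\frac\kappa4,\qquad r=\frac{B}{pT},\qquad N=\Big\lfloor\frac{10^{-7}n}{p\gamma^2}\Big\rfloor .
\]
Then $1\le N\le B/p$, $\gamma pN=\Omega(s/\gamma)$ and $(n+2)r\le8B^2/(\kappa T)\le1$.

Write $z_k=(x_k,a_k)$. A request of type $k$ has context $x_k$, and its only nonzero multipliers are $\alpha_{a_k,0}$ and $\alpha_{a_k,1}$. Each of the types $1,\dots,n$ has probability $r$. Any probability not assigned below goes to a request whose multipliers are all zero. In both constructions the Bernoulli means are $\theta_{ik}=p\varphi_{ik}\le1/2$, so Lemma~\ref{lem:hide} applies with $\beta=5p\gamma^2$.

\emph{Upward stars of $\F$.} This case extends the construction of~\cite{bls}. Under $\PP_i$ let $h_\star=(f_i,1,\dots,1)$, and take $\alpha_{a_k,0}=p/w_k$ and $\alpha_{a_k,1}=p$. Accepting type $k$ costs exactly $p$ and gives a Bernoulli reward with mean $p\varphi_{ik}$. For $i\ge1$ and $k\neq i$,
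\[
\varphi_{ii}=1,\qquad\varphi_{ik}\le\big(\sqrt{1-\gamma}+\gamma/10\big)^2\le1-\gamma/2 .
\]
So accepting exactly the requests of type $i$ is optimal under $\PP_i$, and $\OPT=B$.

Let $M_i$ be the number of requests of type $i$ accepted in all $T$ rounds. The expected reward is at most $p\,\EE_iM_i+(1-\gamma/2)(B-p\,\EE_iM_i)$. Hence the expected regret is at least $(\gamma/2)\,\EE_i[B-pM_i]$.

Stop at the $N$th acceptance or at the horizon, and take $i$ from Lemma~\ref{lem:hide}. We claim that $B-pM_i\ge p(N-N_i)$. If $N$ acceptances occur, then $N-N_i$ of them spend budget on other types. If not, then $M_i=N_i$, and we use $B\ge pN$. The expected regret under $\PP_i$ is therefore at least $\gamma pN/4$.

\emph{Downward stars of $\G$.} Here the special point may cost nothing, so we add a safe use for the budget. Type $n+1$, which we call \emph{safe}, has probability $2r$ and reward exactly $p$. Types $1,\dots,n$ have reward exactly $p(1-\gamma/2)$. Under $\PP_i$ let $h_\star=(1,f_i,1,\dots,1)$, and take $\alpha_{a_k,1}=p/w_k$. The cost of type $k$ is Bernoulli with mean $p\varphi_{ik}$.

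Fix $i\in\{1,\dots,n\}$. We have $\varphi_{ii}\le1-\gamma$, and $(1-\gamma/10)^2\le\varphi_{ik}\le(1+\gamma/10)^2$ for $k\ne i$. Price the resource at $\lambda=1/\varphi_{i,n+1}$, so that the safe type has zero surplus. Type $k\le n$ has surplus $p\sigma_k$, where $\sigma_k=1-\gamma/2-\lambda\varphi_{ik}$. The bounds above give
\[
\sigma_i\ge\gamma/12,\qquad\sigma_k\le-\gamma/12\quad\text{for }k\ne i .
\]
No feasible policy earns more than $\lambda B+Trp\,\sigma_i=(\lambda+\sigma_i)B$. This value is attained by accepting every request of type $i$ and spending the remaining budget on safe requests. That is possible because $B\varphi_{ii}\le B\le2B\varphi_{i,n+1}$. Hence $\OPT=(\lambda+\sigma_i)B\le3B$.

Let $M_k$ be the total number of accepted requests of type $k$. The learner's expected reward is at most $\lambda B+p\sum_{k\le n}\sigma_k\EE_iM_k$. Call it a \emph{mistake} to decline type $i$ or to accept a type $k\le n$ other than $i$. Subtracting the last bound from $\OPT$ gives
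\[
\EE_i[\regret(T)]\ge\frac{\gamma p}{12}\,\EE_i[\text{number of mistakes}].
\]

Keep a counter of the safe arrivals plus the accepted requests of types $1,\dots,n$. Stop when it reaches $N$ or at the horizon, and take $i$ from Lemma~\ref{lem:hide}. At the stopping time, let $L$ be the number of safe arrivals, $L'$ the number of accepted requests of types $1,\dots,n$, and $L_i$ the number of arrivals of type $i$.

Optional stopping gives $\EE_iL_i=\EE_iL/2$. The number of safe arrivals in all $T$ rounds is binomial with mean $2B/p\ge\max\{2N,8\}$. By Chebyshev's inequality it is at least $N$ with probability at least $1/2$, so $\EE_i[L+L']\ge N/2$. The expected number of mistakes is thus at least
\[
\EE_i\big[(L_i-N_i)+(L'-N_i)\big]\ge\tfrac12\,\EE_i[L+L']-2\,\EE_iN_i\ge N/8 .
\]
The expected regret under $\PP_i$ is at least $\gamma pN/96$, which completes the proof.
\end{proof}

\paragraph{The role of independent requests.} The star number does not control the problem when the order of requests is adversarial. Take threshold rewards on $\{1,\dots,N\}$, unit costs, an integer budget $B$ and a uniformly random threshold $\theta\le N$. Present $B$ copies of each of the points $1,\dots,\theta$ in increasing order, followed by empty requests. Reward $B$ is available, all of it in the last block. Against all-zero rewards, a learner can probe at most $B$ of the $N$ blocks. It therefore probes block $\theta$ with probability at most $B/N$ and earns at most $B^2/N$ in expectation, although the star number is $1$.

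\section{Conclusion}

We have characterized the function classes for which contextual bandits with knapsacks can be solved with budgets far below $\sqrt T$. For classes of small log-cardinality, the only obstruction is a large star, upward for rewards or downward for costs. Measuring stars at relative scale determines the dependence of the regret on the budget for each pair of classes.

Our upper and lower bounds differ by factors of $\log T$, $\log|\HH|$ and $m$. Some dependence on the size of the classes is unavoidable in the upper bound. Linear classes have $\Psi=\mathcal O(\sqrt{dB})$, while the case $B=T$ contains linear bandits, whose regret is $\Omega(d\sqrt T)$~\cite{dhk}. We have not tried to optimize the dependence on $m$. It also remains open whether the star number bound can be attained by an algorithm that accesses the classes only through regression oracles.

\appendix

\section{Supporting Results}

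We use three standard inequalities.

\begin{lemma}[Ville]\label{lem:ville}
If $(Z_t)_{t\ge1}$ is a nonnegative supermartingale, then $\PP(\sup_tZ_t\ge a)\le\EE Z_1/a$ for every $a>0$.
\end{lemma}

\begin{lemma}[Bernstein]\label{lem:bernstein}
Let $\widehat\theta$ be the average of $t$ independent and identically distributed variables in $[0,1]$ with mean $\theta$. With probability at least $1-2e^{-\Lambda}$, simultaneously for all $\rho\in(0,1]$,
\[
|\widehat\theta-\theta|\le\sqrt{\frac{2\theta\Lambda}{t}}+\frac\Lambda t\le\rho\theta+\frac{2\Lambda}{\rho t}.
\]
\end{lemma}

\begin{lemma}[Adapted Chernoff bound]\label{lem:chernoff}
Let $X_1,\dots,X_T\in[0,1]$ be adapted, with conditional means $\theta_t$ given the past, and let $\eta\in(0,1]$. Each of the inequalities
\[
\sum_tX_t\le(1+\eta)\sum_t\theta_t+\frac\Lambda\eta,\qquad\sum_tX_t\ge(1-\eta)\sum_t\theta_t-\frac\Lambda\eta
\]
holds with probability at least $1-e^{-\Lambda}$.
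\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\pm\eta X_t}$ is at most $\exp((\pm\eta+\eta^2)\theta_t)$. Apply Lemma~\ref{lem:ville} to the resulting exponential supermartingales.
\end{proof}

\section{Proofs of Section~\ref{sec:sampling}}\label{app:sampling}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Condition on the past and on $(\xi_t,a_t,J_t)$. The bit $Y_t$ is then Bernoulli with mean $\theta_\star=\mu^\star_{J_t}(\xi_t,a_t)$. In particular, $W_t(h_\star)>0$ almost surely. With $\theta=\mu^h_{J_t}(\xi_t,a_t)$, the ratio $W_t(h)/W_t(h_\star)$ is multiplied in round $t$ by a factor whose conditional mean is
\[
\sqrt{\theta\theta_\star}+\sqrt{(1-\theta)(1-\theta_\star)}=1-\tfrac12\Delta(\theta,\theta_\star)-\tfrac12\Delta(1-\theta,1-\theta_\star)\le1-\tfrac12\Delta(\theta,\theta_\star).
\]
So $W_t(\HH)/W_t(h_\star)$, stopped at the end of the call, is a nonnegative supermartingale that starts at $|\HH|$. If $h_\star\in S$, a rejection requires this ratio to exceed $e^\Lambda$. Lemma~\ref{lem:ville} gives the first claim.

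For the second claim, let $Z_t=W_t(S')/W_t(h_\star)$. Given the past, $(\xi_t,a_t)$ is generated by $\bar\pi_t$, and independently $J_t=j$ with probability $1/(m+1)$. Therefore
\[
\EE[Z_{t+1}\mid\text{past}]\le Z_t\Big(1-\frac{I_t}{2(m+1)}\Big)\le Z_t\exp\Big(-\frac{I_t}{2(m+1)}\Big).
\]
By Lemma~\ref{lem:ville}, with probability at least $1-\delta_0$,
\[
Z_t\exp\Big(\frac{1}{2(m+1)}\sum_{s<t}I_s\Big)\le e^\Lambda\qquad\text{for all }t .
\]
Let $t$ be the last round played with $P_t\ge1/T$. If there is no such round, there is nothing to prove. The call did not reject before playing round $t$, so $W_t(S)\ge e^{-\Lambda}W_t(h_\star)$. Hence $Z_t\ge e^{-\Lambda}/T\ge e^{-2\Lambda}$, and $\sum_{s<t}I_s\le6(m+1)\Lambda$. Adding $I_t\le1$ proves the claim.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
We first show that mixtures of price policies are nearly optimal. Fix $h$. For $\lambda$ in the probability simplex on $\{0,\dots,m\}$, let
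\[
\Phi(\pi,\lambda)=\lambda_0\big(\pi[\mu^h_0]-V_h(b)\big)+\sum_{j\ge1}\lambda_j\big(b-\pi[\mu^h_j]\big).
\]
The policy $\pi_{h,\lambda}$ maximizes $\Phi(\cdot,\lambda)$ over all policies, so $\Phi(\pi_{h,\lambda},\lambda)\ge0$. Rounding $\lambda$ down to a grid point $\lambda'$ changes the score of every action by at most $1/(2T)$. Thus $\Phi(\pi_{h,\lambda'},\lambda)\ge-1/T$. By the minimax theorem, a single mixture $\pi$ of $\Pi_h$ satisfies
\begin{equation}\label{eq:approx}
\pi[\mu^h_0]\ge V_h(b)-1/T,\qquad\pi[\mu^h_j]\le b+1/T\quad\text{for all }j\ge1 .
\end{equation}

Next, apply Lemma~\ref{lem:bernstein} for every $t\le T$, $h\in\HH$, $\pi\in\Pi_h$ and $j$. The total failure probability is at most $2T(m+1)(2(m+1)T+1)^{m+1}\delta_0\le\delta/3$. The resulting bounds are linear in $\pi$, so they extend to mixtures.

If $\eta T/(2\rho)\le t\le T$, then $\rho\ge\eta/2$, and~\eqref{eq:params} gives
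\[
\rho b\ge\frac{\eta B}{4T}\ge\max\Big\{\frac{4\Lambda}{\eta T},\frac1T\Big\}\ge\max\Big\{\frac{2\Lambda}{\rho t},\frac1T\Big\}.
\]
So for all $h$, all $j$ and all mixtures $\pi$ of $\Pi_h$,
\begin{equation}\label{eq:mult}
(1-\rho)\big(\pi[\mu^h_j]+b\big)\le\widehat\pi[\mu^h_j]+b\le(1+\rho)\big(\pi[\mu^h_j]+b\big).
\end{equation}

Suppose that $u\le u_\star$, and take the mixture in~\eqref{eq:approx} for $h_\star$. By~\eqref{eq:mult},
\[
\widehat\pi[\mu^\star_0]+b\ge(1-\rho)(u_\star-\rho b)\ge(1-2\rho)u,\qquad
\widehat\pi[\mu^\star_j]\le(1+\rho)(2+\rho)b-b\le(1+4\rho)b .
\]
Hence $h_\star\in S$. Finally, for any $h\in S$, combining~\eqref{eq:plan} and~\eqref{eq:mult} with $\rho\le1/10$ gives
\[
\pi_h[\mu^h_0]+b\ge\frac{1-2\rho}{1+\rho}\,u\ge(1-3\rho)u,\qquad
\pi_h[\mu^h_j]\le\frac{1+5\rho}{1-\rho}\,b\le(1+7\rho)b .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
By~\eqref{eq:params} we have $2\epsilon\le\eta/2\le\rho$ and $\Gamma\le\eta Tb\le\rho nb$. Inequality~\eqref{eq:call} for $j=0$ and Lemma~\ref{lem:plan} give
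\[
\sum_t\big(\bar\pi_t[\mu^\star_0]+b\big)\ge(1-\rho)\sum_t\EE_{h\sim q_t}\big(\pi_h[\mu^h_0]+b\big)-\Gamma\ge(1-4\rho)u\tau-\rho nb .
\]
For $j\ge1$ they give
\[
(1-\rho)\sum_t\bar\pi_t[\mu^\star_j]\le\sum_t\EE_{h\sim q_t}\pi_h[\mu^h_j]+\Gamma\le(1+7\rho)b\tau+\rho nb .
\]
The consumption bound follows because $\tau\le n$ and $9/(1-\rho)\le10$.

If the stage rejects, then $h_\star\notin S$, so $u>u_\star$ by Lemma~\ref{lem:plan}.

If it passes, then $\tau=n$. The average $\pi$ of the policies $\bar\pi_t$ then satisfies $\pi[\mu^\star_j]\le(1+10\rho)b$ for all $j\ge1$. Following $\pi$ with probability $1/(1+10\rho)$, and playing $\perp$ otherwise, is feasible for $V_{h_\star}(b)$. Hence
\[
(1+10\rho)u_\star\ge\pi[\mu^\star_0]+b\ge(1-4\rho)u-\rho u_\star .
\]
It follows that $u\le u_\star(1+11\rho)/(1-4\rho)\le e^{17\rho}u_\star$ for $\rho\le1/10$.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

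\begin{proof}[Proof of Lemma~\ref{lem:hide}]
For $\theta,\theta'\le1/2$ we have $\Delta(1-\theta,1-\theta')\le\Delta(\theta,\theta')$. So the affinity of two such Bernoulli laws satisfies
\[
\sqrt{\theta\theta'}+\sqrt{(1-\theta)(1-\theta')}\ge1-\Delta(\theta,\theta').
\]
Let $D_i$ be the sum of $\Delta(\theta_{ik},\theta_{0k})$ over the requests accepted up to the stopping time, where $k$ is the type of the request. Then $\sum_iD_i\le\beta N$ and $\sum_iN_i\le N$ on every trajectory.

Fix $i$ and let $a=1/5000$. Consider the experiment that runs until the stopping time, but is cut off just before any acceptance that would raise $D_i$ above $a$. Condition on the requests and on the learner's random seed, which have the same law under all instances. The experiment is then a finite binary tree. Along every path of this tree, the product of the affinities at the nodes is at least $1-a$.

At each node, normalize the geometric mean of the two Bernoulli laws. This defines a probability distribution on paths. The affinity between the two laws of the whole experiment is the expectation of the above product under this distribution, so it is at least $1-a$. Their total variation distance is therefore at most $\sqrt{2a}=1/50$.

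Let $X_i=N$ if the experiment is cut off, and $X_i=N_i$ otherwise. This is a function of the truncated experiment, and $N_i\le X_i\le N$. Hence
\[
\EE_iN_i\le\EE_iX_i\le\EE_0X_i+\frac N{50}\le\EE_0N_i+N\,\PP_0(D_i>a)+\frac N{50}.
\]
Averaging over $i$ and applying Markov's inequality gives
\[
\frac1n\sum_{i=1}^n\EE_iN_i\le N\Big(\frac1n+\frac{\beta N}{an}+\frac1{50}\Big)\le\frac N{16}.\qedhere
\]
\end{proof}

\section{Star Lemmas}\label{app:star}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Write $s=\s(\gamma,1/T)$, and let $I$ be the expectation in the statement. Suppose for a contradiction that $400\,sI<\gamma^2Q$.

Draw $n=2s+1$ independent pairs $(h^{(i)},\zeta_i)$ as follows. First draw $h=h^{(i)}$ from $\omega$. Then draw a request-action pair $\zeta_i=((x_i,\alpha_i),a_i)$ from the distribution with density
\[
\frac{\hi^{h}_j\cdot\mathbf 1(\Z^{h}_{j,\gamma})}{Q_{j,\gamma}(h)}
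\]
relative to the law of $(\xi,a)$ under $\pi_h$. On $\Z^h_{j,\gamma}$ the action is not null and its multiplier in coordinate $j$ is positive.

Let $z_i=(x_i,a_i)$. Let $f_i$ and $f_0$ be coordinate $j$ of $h^{(i)}$ and $h_\star$, and let $w_i=\max\{f_0(z_i),f_i(z_i)\}$. Multipliers are at most $1$ and cancel in ratios. So $w_i\ge1/T$, and the relative difference of $f_i$ and $f_0$ at $z_i$ lies in $(\gamma,2\gamma]$. The difference is upward if $j=0$ and downward if $j\ge1$. These are the first two conditions of Definition~\ref{def:star}.

For the third condition, let $k\ne i$. Since $\Delta$ is homogeneous of degree one,
\[
\frac{\Delta(f_i(z_k),f_0(z_k))}{w_k}=\frac{\Delta\big(\mu^{h^{(i)}}_j(\zeta_k),\mu^\star_j(\zeta_k)\big)}{\hi^{h^{(k)}}_j(\zeta_k)}.
\]
The denominator cancels against the density of $\zeta_k$, and $h^{(i)}$ is independent of $(h^{(k)},\zeta_k)$. The expectation of this ratio is therefore
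\[
\EE_{h,h'\sim\omega}\frac{\pi_{h'}\big[\Delta(\mu^h_j,\mu^\star_j)\,\mathbf 1(\Z^{h'}_{j,\gamma})\big]}{Q_{j,\gamma}(h')}\le\frac IQ .
\]
So the sum over $k\ne i$ has expectation at most $2sI/Q<\gamma^2/200$. By Markov's inequality, it is at most $\gamma^2/100$ with probability at least $1/2$.

The expected number of indices $i$ with this property is at least $n/2>s$. In some outcome there are at least $s+1$ of them. Deleting the other indices only decreases the sums, and leaves a $(\gamma,1/T)$-star of size at least $s+1$. It is an upward star of $\F$ if $j=0$ and a downward star of $\G$ otherwise. This contradicts the definition of $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
For $k\ne i$ we have $f_0(z_k)\le w_k$ and $\sqrt{f_i(z_k)}\le(1+\gamma/10)\sqrt{w_k}$. So $(\sqrt{f_i(z_k)}+\sqrt{f_0(z_k)})^2\le5w_k$. The matrix $M_{ik}=(f_i(z_k)-f_0(z_k))/w_k$ therefore satisfies
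\begin{equation}\label{eq:dominant}
|M_{ii}|>\gamma,\qquad\sum_{k\ne i}M_{ik}^2\le\gamma^2/20 .
\end{equation}

For the first claim, $M$ has rank at most $d$. Divide each row by its diagonal entry. The resulting matrix has trace $n$ and squared Frobenius norm at most $2n$. The squared trace of a matrix is at most its rank times its squared Frobenius norm, so $n\le2d$.

For the second claim, at least $n/(1+\log_2(1/\kappa))$ of the indices have $w_k\in[w,2w)$ for a common $w\ge\kappa$. Restrict to these indices. By~\eqref{eq:dominant},
\[
|f_i(z_i)-f_0(z_i)|>\gamma w,\qquad\sum_{k\ne i}(f_i(z_k)-f_0(z_k))^2\le(\gamma w)^2 .
\]
In any order, these points form an eluder sequence with $\epsilon'=\gamma w\ge\gamma\kappa$.

For the third claim, every $w_i$ and every relative difference equals $1$, which forces $\gamma=1/2$. Each term in the last condition of Definition~\ref{def:star} is $0$ or $1$, so all of them vanish. Now consider thresholds and two star points $z_1<z_2$. In an upward star, $f_1(z_1)=1$ implies $f_1(z_2)=1\ne f_0(z_2)$. In a downward star, $f_2(z_2)=0$ implies $f_2(z_1)=0\ne f_0(z_1)$. Both are impossible, so $n\le1$. Finally, the thresholds at $i$ and $i+1$ differ only at the point $i$, so $1,\dots,N$ is an eluder sequence with $\epsilon'=1/2$.
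\end{proof}

\end{document}
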